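# Identifying Unambiguous Trace Languages over C₄-Free Alphabets by Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that identifies every unambiguous regular trace language by membership and equivalence queries, provided the concurrence relation has no induced four-cycle. For transitive relations this covers all regular trace languages. When the cliques of the relation have bounded size, the time is polynomial in the alphabet size, in the size of the smallest unambiguous automaton, and in the length of the counterexamples, both positive and negative. The hypotheses are automata that count runs modulo 2 in the transitive case, and finite tables with a polynomial-time membership test in general. Under standard cryptographic assumptions, no such bound holds in terms of the smallest, possibly ambiguous, DFA generating the language.

## 1 Introduction

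Angluin's algorithm [An87] learns deterministic finite automata from membership and equivalence queries. Ferretti and Mauri [FM94a] (see also [FM94b]) carried it over to some regular trace languages that are not recognizable. Their theorem has three limitations: the concurrence relation must be transitive, the target must have an *isolating* regular expression, and the time is exponential in the length of the negative counterexamples.

For cliques of bounded size, Theorem 6 below removes the last two limitations and weakens the first. We only require the graph of the relation to have no induced four-cycle. This admits all chordal graphs, for example, and all cycles of length at least five. Over such a relation every unambiguous regular language is identified, and over a transitive relation every regular language is unambiguous [BMS85, Sa87]. For a fixed alphabet, the number of equivalence queries is linear in the size of the target.

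Our setting differs from that of [FM94a] in two respects. First, the hypotheses are parity automata or tables, rather than DFAs. Second, the size of the target is the size of its smallest parity automaton, which is at most that of any unambiguous one. Section 3.4 justifies this measure. On isolating languages it is at most polynomial in the size of the DFA that the algorithm of [FM94a] sets out to learn, and it can be exponentially smaller. Moreover, under cryptographic assumptions, no algorithm is fully polynomial in the size of an arbitrary generating DFA.

Other work on learning with commutation treats semilinear sets [Ta92, KT10], recognizable series-parallel pomset languages [HKRS21], and sound negotiations [MW22]. Yokomori [Yo96] treats deterministic two-tape automata, a case with four-cycles that we do not cover. We know of no earlier polynomial-time learner for the class considered here.

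Several ingredients are borrowed. Enlarging an invertible Hankel submatrix after each counterexample is the method used for multiplicity automata [BV96, BBBKV00]. Our transitive case is close in spirit to its extension to infinite alphabets [SHYS21]. Letters are treated as scalars in the equivalence test of [HK91], and Theorem 1 uses Fishburn's representation of interval orders [Fi70]. What we add is a family of cuts at which the Hankel rank over a field of rational functions is finite, and a way to keep the test traces short.

## 2 Definitions and Notations

A *concurrence relation* is a symmetric irreflexive relation $\theta$ on a finite alphabet $\Sigma$. Two letters *commute* if they are related by $\theta$, and are *dependent* otherwise. A *trace* is a class of strings under exchanges of adjacent commuting letters. We write $1$ for the empty trace. An automaton accepting the string language $L$ *generates* the set $[L]$ of traces that meet $L$. The sets generated by finite automata are the *regular* trace languages.

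A *clique* is a possibly empty set of pairwise commuting letters. Throughout, $k$ is a fixed bound on the size of cliques, and $\kappa\le(|\Sigma|+1)^k$ is the number of cliques. Degrees of polynomial bounds may depend on $k$. For a clique $C$, let $\mathrm{Mon}(C)$ be the set of traces whose alphabet is exactly $C$. These traces are *monomials*, and $\mathrm{Mon}(\emptyset)=\{1\}$.

The relation is *transitive* if its graph is a disjoint union of cliques. Each trace is then uniquely a product of nonempty monomials, its *blocks*, with consecutive blocks in different maximal cliques [FM94a, Theorem 1]. The relation is *$C_4$-free* if there are no four distinct letters $a,b,c,d$ such that $a,b$ are dependent, $c,d$ are dependent, and both $a,b$ commute with both $c,d$. Transitive relations are $C_4$-free.

Let $K=\mathbb F_2$. A *parity automaton* with $n\ge1$ states consists of a row vector $\alpha$, matrices $A_a\in K^{n\times n}$ for $a\in\Sigma$, and a column vector $\beta$. It defines the language with characteristic function
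$$f(t)=\sum_{w\in t}\alpha A_w\beta ,$$
where $A_w$ is the product of the matrices along $w$. We let $\mathrm{size}(T)$ be the least number of states of a parity automaton defining $T$.

A nondeterministic automaton is *unambiguous* if each trace has at most one accepting run, counted over all its strings. Such an automaton is a parity automaton for the language it generates, which is also called unambiguous. A DFA need not be unambiguous in this sense.

A membership query asks for $f(t)$. An equivalence query submits a description of a language, and receives either confirmation or an arbitrary trace on which the description is wrong. Traces are exchanged as strings.

The letter occurrences of a trace $t$ are partially ordered by the transitive closure of "comes earlier and is dependent". The strings of $t$ correspond bijectively to the linear extensions of this order. Incomparable occurrences carry commuting letters. If one occurrence covers another, their letters are dependent. The letters of the minimal and of the maximal occurrences form cliques $\mathrm{Min}(t)$ and $\mathrm{Max}(t)$.

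A *syllable* is a maximal chain of occurrences of one letter, each covering the previous one. If $o'$ covers $o$ and both carry the same letter, then $o$ is the only lower cover of $o'$, because any other would be comparable with $o$. Likewise $o'$ is the only upper cover of $o$. Hence the order passes to the syllables, and a syllable covering another carries a *different* dependent letter.

Listing the syllables along a linear extension gives $t=a_1^{e_1}\cdots a_r^{e_r}$, and we put $\|t\|=r$. Replacing the exponents by other positive integers does not change the order of the syllables. Also $\|st\|\le\|s\|+\|t\|$.

A *type* is a pair of cliques $\tau=(E,D)$. A *step* from $\tau$ is a pair of cliques $(C,D')$ such that $D\subseteq C$, $D'\subsetneq C$, and every letter of $C\setminus D$ is dependent on every letter of $E$. The step leads to the type $(E',D')$, where
$$E'=(C\setminus D')\cup\{a\in E: a\text{ commutes with every letter of }C\setminus D'\}.$$
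Thus $\mathrm{Max}(x)=E$ and $\nu\in\mathrm{Mon}(C\setminus D')$ imply $\mathrm{Max}(x\nu)=E'$.

**Theorem 1.** *Let $\theta$ be $C_4$-free and let $t$ be a trace.*

*(a) The syllables $v$ of $t$ can be given integer intervals $I(v)$ so that two distinct syllables are incomparable exactly when their intervals meet.*

*(b) One can compute in polynomial time a sequence of steps $(C_i,D_i)$, $1\le i\le\ell$, and a factorization $t=\nu_1\cdots\nu_\ell$ with $\nu_i\in\mathrm{Mon}(C_i\setminus D_i)$, both depending only on $t$. The steps lead from $\tau_0=(\emptyset,\emptyset)$ through types $\tau_1,\dots,\tau_\ell$, and $D_\ell=\emptyset$.*

*(c) If $\theta$ is transitive, all $D_i$ are empty and the $\nu_i$ are the blocks of $t$.*

*Proof.* Put $D_0=\emptyset$. For $t=1$ take $\ell=0$. Otherwise let ${\downarrow}v$ be the set of syllables strictly below $v$. We claim that these sets are nested.

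Suppose that $u\in{\downarrow}v\setminus{\downarrow}v'$ and $u'\in{\downarrow}v'\setminus{\downarrow}v$. Choose $y\le v$ covering $u$, and $y'\le v'$ covering $u'$. If an element of $\{u,y\}$ were below or equal to an element of $\{u',y'\}$, we would have $u\le v'$. This forces $u=v'$ and then $u'<v$, a contradiction. The opposite comparison is excluded by symmetry. So the letters of $u,y,u',y'$ violate $C_4$-freeness, and the claim follows.

List the distinct sets ${\downarrow}v$ as $\emptyset=X_0\subsetneq\dots\subsetneq X_{\ell-1}$. Let $X_\ell$ be the set of all syllables, which is strictly larger. Define $b(v)$ by ${\downarrow}v=X_{b(v)-1}$, and let $d(v)$ be the least $i$ with $v\in X_i$. Then $b(v)\le d(v)$, and $u<v$ if and only if $d(u)<b(v)$. This gives (a), with $I(v)=[b(v),d(v)]$.

Let $C_i$ consist of the letters of the syllables with $b(v)\le i\le d(v)$, and $D_i$ of those with $b(v)\le i<d(v)$. Let $\nu_i$ be the product of the syllables with $d(v)=i$. The syllables whose intervals contain $i$ carry distinct commuting letters. Hence $\nu_i\in\mathrm{Mon}(C_i\setminus D_i)$, $D_{i-1}\subseteq C_i$ and $D_i\subsetneq C_i$.

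The prefix $\nu_1\cdots\nu_i$ consists of the syllables in $X_i$. A letter of $C_i\setminus D_{i-1}$ belongs to a syllable $v$ with ${\downarrow}v=X_{i-1}$. This syllable covers every maximal element of $X_{i-1}$, so its letter is dependent on every letter of $\mathrm{Max}(\nu_1\cdots\nu_{i-1})$. This proves (b).

If $\theta$ is transitive, ${\downarrow}v$ is the union of the blocks before that of $v$, which gives (c). □

For example, if $a$ commutes with the dependent letters $b$ and $c$, then $a^3bcb$ is factored as $b\cdot c\cdot a^3b$, with $D_1=D_2=\{a\}$. The learner will treat the pending letters in $D_i$ as commuting variables.

## 3 Main Results

In Sections 3.1–3.3, $\theta$ is $C_4$-free and $f$ is the characteristic function of the target. It is defined by an unknown parity automaton with $n$ states.

### 3.1 Cutting a Trace

We first describe how $f$ depends on a few exponents. Let $w$ be a string and $J$ a set of *marked* positions of $w$. For a vector $e=(e_j)_{j\in J}$ of positive integers, obtain $w(e)$ by repeating each marked letter $w_j$ exactly $e_j$ times. With commuting variables $z_j$, put
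$$G=\sum_e f(w(e))\,z^e,\qquad \Delta=\prod_{\emptyset\ne J'\subseteq J}\det\Big(\mathrm{Id}-\sum_{j\in J'}z_jA_{w_j}\Big).$$
The polynomial $\Delta$ has constant term $1$ and does not depend on the unmarked letters.

**Lemma 2.** *(a) Both $\Delta^{|w|}$ and $\Delta^{|w|}G$ are polynomials of total degree at most $2^{|J|}n|w|$.*

*(b) If $j\in J$ is incomparable with at most $L$ positions of $w$, then every monomial of the series $\Delta^{L+1}G$ has degree at most $2^{|J|}n(L+1)$ in $z_j$.*

*Proof.* Call the unmarked letters and the first copies of the marked letters *anchors*. A linear extension of $w(e)$ lists the anchors along a linear extension $\sigma$ of $w$. Let $J_i$ be the set of marked positions that are maximal in $\{\sigma_1,\dots,\sigma_i\}$.

After the $i$-th anchor, and before the next one if there is one, only further copies of positions in $J_i$ can occur. Conversely, inserting there arbitrary sequences over the sets $J_i$ gives a linear extension of $w(e)$ for exactly one $e$. With $R_{J'}=(\mathrm{Id}-\sum_{j\in J'}z_jA_{w_j})^{-1}$, we obtain
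$$G=\Big(\prod_{j\in J}z_j\Big)\sum_\sigma\alpha\Big(\prod_{i=1}^{|w|}A_{w_{\sigma_i}}R_{J_i}\Big)\beta .$$
By Cramer's rule, $\Delta$ and the entries of each $\Delta R_{J'}$ are polynomials of degree at most $(2^{|J|}-1)n$. This gives (a).

If $j\in J_i$, then $\sigma_i$ equals $j$ or is incomparable with $j$. So at most $L+1$ factors $R_{J_i}$ in each summand involve $z_j$. After multiplication by $\Delta^{L+1}$, the degree in $z_j$ is at most $1+(L+1)(2^{|J|}-1)n$. This gives (b). □

For a clique $D$, take variables $z_D=(z_a)_{a\in D}$. For traces $x,c$, define
$$\Phi_D(x,c)=\sum_{\mu\in\mathrm{Mon}(D)}f(x\mu c)\,z^\mu .$$
In particular $\Phi_\emptyset(x,c)=f(xc)$.

Call a rational function *$\delta$-bounded* if it can be written as $P/Q$ with $Q(0)=1$ and $\deg P,\deg Q\le\delta$. Put $\delta_N(l)=2^kN(l+k)$. By Lemma 2(a), if $N\ge n$ then $\Phi_D(x,c)$ is $\delta$-bounded for $\delta=\delta_N(|x|+|c|)$.

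Given such an $N$, the learner can compute this function in polynomial time by Padé approximation. It obtains all coefficients of degree at most $2\delta$ by membership queries. It then solves a linear system for $P',Q'$ of degree at most $\delta$, with $Q'(0)=1$, such that $Q'\Phi_D(x,c)-P'$ has no term of degree at most $2\delta$. The polynomial
$$PQ'-P'Q=Q\,(Q'\Phi_D(x,c)-P')$$
has degree at most $2\delta$ and no term of degree at most $2\delta$. Hence $P'/Q'=P/Q$.

For $D\subseteq C$, regard $\Phi_C(x,c)$ as a series in $z_{C\setminus D}$, and write $[\eta]$ for the coefficient of $z^\eta$. Only monomials $\eta\in\mathrm{Mon}(C\setminus D)$ can have nonzero coefficients, and for these
$$[\eta]\,\Phi_C(x,c)=\Phi_D(x\eta,c)=\Phi_D(x,\eta c).\tag{1}$$

Let $\tau=(E,D)$. A *row* of type $\tau$ is a trace $x$ with $\mathrm{Max}(x)=E$. A *column* of type $\tau$ is a trace $c$ such that, for all $a\in E$ and $b\in\mathrm{Min}(c)$, either $a,b$ are dependent or some letter of $D$ is dependent on both. The empty trace is a column of every type.

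For a row $x$, a column $c$ and $\mu\in\mathrm{Mon}(D)$, the definition ensures that in $x\mu c$ every occurrence from $x$ is below every occurrence from $c$. We call this property *separation*.

**Lemma 3.** *Let $\tau=(E,D)$.*

*(a) If a step $(C,D')$ leads from $\tau$ to $\tau'$, $c'$ is a column of type $\tau'$, and $\eta\in\mathrm{Mon}(C\setminus D)$, then $\eta c'$ is a column of type $\tau$.*

*(b) The matrix $(\Phi_D(x,c))$, indexed by all rows and columns of type $\tau$, has rank at most $2^kn$ over $K(z_D)$.*

*Proof.* (a) Write $\tau'=(E',D')$, and take $a\in E$ and $b\in\mathrm{Min}(\eta c')$. If $b\in C\setminus D$, then $a,b$ are dependent by the definition of a step. Otherwise $b\in\mathrm{Min}(c')$ and $b$ commutes with all of $C\setminus D$. It then suffices to show that $a,b$ are dependent or that some letter of $C$ is dependent on both, since such a letter must lie in $D$.

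If $a\in E'$, this follows from the condition on $c'$, because $D'\subseteq C$. If $a\notin E'$, then $a$ is dependent on some $d\in C\setminus D'\subseteq E'$. All letters of $D'$ commute with $d$, so the condition on $c'$ forces $d,b$ to be dependent.

(b) Let $\mu',\mu''$ range over all traces with letters in $D$. Let $\rho_x$ be the row vector of power series whose coefficient of $z^{\mu'}$ is $\sum\alpha A_w$, summed over the linear extensions $w$ of $x\mu'$ that end with an occurrence from $x$. For $x=1$ put $\rho_x=\alpha$. Let
$$\gamma_c=\sum_{\mu''}z^{\mu''}\sum_{w\in\mu''c}A_w\beta .$$

Take $\mu\in\mathrm{Mon}(D)$, and cut each linear extension of $x\mu c$ just after its last occurrence from $x$ (at the start, if $x=1$). By separation, all of $c$ lies after the cut. Thus the linear extensions correspond bijectively to the pairs of strings counted in $\rho_x$ and $\gamma_c$ with $\mu'\mu''=\mu$. So $f(x\mu c)$ is the coefficient of $z^\mu$ in $\rho_x\gamma_c$.

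Inclusion–exclusion modulo 2 removes the monomials that miss a letter of $D$:
$$\Phi_D(x,c)=\sum_{Z\subseteq D}\rho_x|_{z_Z=0}\;\gamma_c|_{z_Z=0}.$$
This factors the matrix through dimension $2^{|D|}n$ over the fraction field of $K[[z_D]]$. Rank does not change under field extension. □

### 3.2 Choosing a Short Column

Each new column will be obtained by putting a monomial in front of an old one. The available bound on the degree of that monomial is a multiple of the lengths already in use. Repeating this could produce exponentially long columns. The next lemma shows that a local search prevents such growth.

A *lowering* of a trace is obtained by decreasing the exponents of at least one and at most $2k$ of its syllables, keeping them positive. A lowering of a column is a column of the same type.

**Lemma 4.** *Let $\tau=(E,D)$ and $g(c)=\sum_x\lambda_x\Phi_D(x,c)$, where $x$ ranges over finitely many rows of type $\tau$ and $\lambda_x\in K(z_D)$. Let $c$ be a column of type $\tau$ with $\|c\|\le r$. If $g(c)\ne0$ and $g$ vanishes on all lowerings of $c$, then*
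$$|c|\le r\,\big(8^kn(r+3k)\big)^k.\tag{2}$$

*Proof.* Give the syllables of $c$ the intervals of Theorem 1(a). Say that $u$ is *inside* $v$ if $I(u)\subseteq I(v)$ and $I(u)$ contains neither endpoint of $I(v)$. The *depth* of $v$ is the greatest number of terms in a sequence that starts at $v$ and has each further term inside the previous one. These terms are pairwise incomparable, so depths lie between $1$ and $k$.

Put $B=8^kn(r+3k)$. We show by induction on $j$ that a syllable $v$ of depth $j$ has exponent at most $B^j$. This implies (2).

Let $W$ be the set of syllables whose intervals contain an endpoint of $I(v)$. Then $v\in W$ and $|W|\le2k$. A syllable outside $W$ that is incomparable with $v$ is inside $v$, so its exponent is at most $B^{j-1}$.

Write $c$ as a product of its syllables, and let $\tilde c$ be the string obtained by setting the exponents in $W$ to $1$. For each row $x$ in the sum, form the string consisting of $x$, then one copy of each letter of $D$, then $\tilde c$. Mark the positions coming from $D$ and from $W$; there are at most $3k$ of them. Let $G_x$ be the series of Lemma 2 for this string. The polynomial $\Delta$ is the same for all $x$.

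By separation, $v$ is comparable with every position of $x$. So it is incomparable with at most $L=3k-1+rB^{j-1}$ positions. Regard $G=\sum_x\lambda_xG_x$ as a series in $z_W$ over $K(z_D)$. By Lemma 2(b), every monomial of $\Delta^{L+1}G$ has degree at most $8^kn(L+1)\le B^j$ in $z_v$.

Let $e$ be the vector of exponents that the syllables of $W$ have in $c$. The coefficient of $z_W^e$ in $G$ is $g(c)$. The coefficient of each proper divisor of $z_W^e$ is zero, because that divisor either misses a variable or describes a lowering of $c$. Hence the coefficient of $z_W^e$ in $\Delta^{L+1}G$ is
$$(\Delta|_{z_W=0})^{L+1}g(c)\ne0 .$$
Therefore $e_v\le B^j$. □

### 3.3 Identifying Unambiguous Languages

Assume for now that the learner knows a bound $N\ge n$. For each type $\tau=(E,D)$ it keeps a list $P_\tau$ of rows and a list $S_\tau$ of columns, such that
$$H_\tau=\Phi_D(P_\tau,S_\tau)$$
is square and invertible over $K(z_D)$. All lists start empty. Let $S_\tau^+$ be $S_\tau$ with the empty trace appended as an extra last entry. Let $l$ be the greatest length of a stored column, or $0$ if there is none.

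The hypothesis is a *table*. It contains $N$ and $l$ in unary, the vector $v_0=(f(c))_{c\in S^+_{\tau_0}}$, and, for each step $(C,D')$ from a type $\tau$ to a type $\tau'$, the matrix
$$U=H_\tau^{-1}\,\Phi_C(P_\tau,S^+_{\tau'}).$$
When a vector indexed by $S_\tau^+$ is multiplied by $U$, its extra entry is ignored. If $S_\tau$ is empty, the product is zero. Polynomials are stored as dense lists of coefficients.

To classify a trace $t$, factor it by Theorem 1, and let $U_1,\dots,U_\ell$ be the matrices of its steps. For $i=1,\dots,\ell$:

1. Compute $v_{i-1}U_i$, and reject if some entry is not $\delta_N(|t|+l)$-bounded.
2. Set $v_i=[\nu_i]\,(v_{i-1}U_i)$, a vector over $K(z_{D_i})$.

Accept if the last entry of $v_\ell$ is $1$, and reject otherwise.

This takes time polynomial in $|t|$ and the size of the table. Indeed, deciding whether a given fraction is $\delta$-bounded, and finding a representation $P/Q$ if so, amounts to solving a linear system over $K$. Comparing coefficients in $Q\cdot(P/Q)=P$ then gives $[\nu_i](P/Q)$ recursively. The result has denominator $([1]Q)^{|\nu_i|+1}$ and degree at most $(|\nu_i|+1)\delta$. So degrees do not accumulate from one step to the next, and each calculation involves at most $k$ variables.

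**Lemma 5.** *Let $N\ge n$, and let $t$ be a counterexample to the table. In time polynomial in $N$, $|t|$ and the size of the stored data, membership queries yield a type $\tau$, a row $x$ and a column $c$ whose addition to $P_\tau,S_\tau$ keeps $H_\tau$ invertible. Moreover, $x$ is a prefix of $t$, $\|c\|\le k+\|c'\|$ for some stored or empty column $c'$, and (2) holds with $r=\|c\|$.*

*Proof.* Put $x_i=\nu_1\cdots\nu_i$, a row of type $\tau_i$, and $u_i=\Phi_{D_i}(x_i,S^+_{\tau_i})$. Then $u_0=v_0$. The learner computes both sides of
$$u_{i-1}U_i=\Phi_{C_i}(x_{i-1},S^+_{\tau_i})\tag{3}$$
for each $i$. Suppose that all these equations hold. Their right sides are $\delta_N(|t|+l)$-bounded. By (1) and induction, instruction 1 never rejects, and $v_i=u_i$ for all $i$. The table then outputs $\Phi_\emptyset(t,1)=f(t)$, which is impossible for a counterexample.

So (3) fails for some $i$, at some entry $c'\in S^+_{\tau_i}$. Write $\tau=\tau_{i-1}$, $D=D_{i-1}$, $C=C_i$ and $x=x_{i-1}$. Put
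$$\lambda=\Phi_D(x,S_\tau)H_\tau^{-1},\qquad g(c)=\Phi_D(x,c)-\lambda\,\Phi_D(P_\tau,c).$$
The failure of (3) says that
$$\Psi=\Phi_C(x,c')-\lambda\,\Phi_C(P_\tau,c')\ne0.$$

The entries of $\lambda$ lie in $K(z_D)$. So $\Psi$ is a series in $z_{C\setminus D}$ over that field, supported on $\mathrm{Mon}(C\setminus D)$, and (1) gives $[\eta]\Psi=g(\eta c')$.

Let $\delta$ be the largest of the degree bounds for the series $\Phi_C$ occurring in $\Psi$. Over $K(z_D)$, we can write $\Psi$ with a numerator of degree at most $(|P_\tau|+1)\delta$ and a denominator with nonzero constant term. Hence $g(\eta c')\ne0$ for some $\eta\in\mathrm{Mon}(C\setminus D)$ with $|\eta|\le(|P_\tau|+1)\delta$. The learner finds one by trying all candidates. By Lemma 3(a), $\eta c'$ is a column of type $\tau$.

Start with $c=\eta c'$. While some lowering of $c$ has a nonzero value under $g$, replace $c$ by that lowering. A trace has polynomially many lowerings, and each replacement decreases the length, so this takes polynomial time. The final $c$ satisfies $\|c\|\le k+\|c'\|$, and it satisfies (2) by Lemma 4.

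Finally, $g(c)$ is the Schur complement of $H_\tau$ in the enlarged matrix. The new determinant is therefore $g(c)\det H_\tau\ne0$. □

**Theorem 6.** *Fix $k$. Let $\theta$ be $C_4$-free, with $\kappa$ cliques, each of size at most $k$. A deterministic algorithm, given $\Sigma$ and $\theta$, exactly identifies every language $T$ defined by a parity automaton, and in particular every unambiguous regular trace language. With $n=\mathrm{size}(T)$, which it need not know, it uses $O(2^k\kappa^2n)$ equivalence queries. Its time and number of membership queries are polynomial in $|\Sigma|$, $n$ and the length $m$ of the longest counterexample. Its hypotheses are tables with a polynomial-time membership test.*

*If $\theta$ is transitive, the result applies to all regular trace languages, and the hypotheses can be taken to be parity automata.*

*Proof.* First let $N\ge n$ be known. The learner alternates between submitting its table and applying Lemma 5. By Lemma 3(b), no list exceeds $2^kN$ entries. So the table is correct after at most $R=2^k\kappa^2N$ counterexamples.

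All stored rows have length at most $m$. All stored columns have at most $kR$ syllables, so by (2) their length is polynomial in $N$ and $|\Sigma|$. Each table is computed afresh from these lists, using matrices of polynomial dimension whose entries have polynomial degree in at most $k$ variables. After clearing denominators, the inverses are obtained in polynomial time by fraction-free elimination. Thus the whole run is polynomial in $N$, $|\Sigma|$ and $m$.

When $n$ is unknown, run this procedure for $N=1,2,4,\dots$. Abandon a run if any of the following happens:

- a Padé system has no solution;
- the search for $i$ or for $\eta$ in Lemma 5 fails;
- a new column violates (2) with $N$ in place of $n$;
- a list exceeds $2^kN$ entries.

If $N<n$, the computed fractions may be wrong. We use a fixed rule for solving the Padé systems, so that repeated computations in one run agree. The fractions still obey the degree bounds, and the computed matrices $H_\tau$ stay invertible by the Schur complement formula. Each run therefore takes polynomial time and makes at most $R+1$ equivalence queries.

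The first run with $N\ge n$ is never abandoned, and it has $N<2n$. The learner stops only when the teacher confirms a hypothesis. Summing over the runs proves the first part.

Now let $\theta$ be transitive. By [BMS85, Sa87], every regular trace language is $[L]$ for a regular $L$ that contains at most one string of each trace. It is therefore unambiguous.

By Theorem 1(c), only steps with $D=D'=\emptyset$ are used, and consecutive cliques $C_i$ lie in different maximal cliques. Keep only such steps. Their matrices $H_\tau$ are over $K$, so each entry of $U$ is a $K$-linear combination of computed fractions. It has the form $P/Q$, with $Q(0)=1$ and $P$ divisible by $\prod_{a\in C}z_a$. This holds even when $N<n$, because each Padé numerator is a truncation of a polynomial multiple of the true series.

All vectors $v_i$ are now over $K$, so we can omit the boundedness test. This does not affect the proof of Lemma 5.

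To turn the table into an automaton, take one state for each type $\tau=(E,\emptyset)$ and each entry of $S_\tau^+$. The initial weights are given by $v_0$, and the final states are the extra last entries. Consider an entry $P/Q$ of a step matrix, joining a state $s$ to a state $s'$. With $F=1-Q$,
$$P/Q=P+P\,(1+F+F^2+\cdots)\,F .$$
Add a new state $y$. For each monomial of $P$, add a path spelling it from $s$ to $s'$, and another from $s$ to $y$. For each monomial of $F$, add a path spelling it from $y$ to $y$, and another from $y$ to $s'$. All these paths are nonempty.

Modulo 2, the number of ways to cross this gadget reading some string of a monomial $\nu$ is $[\nu](P/Q)$. This is zero unless $\nu\in\mathrm{Mon}(C)$. The factorization into blocks is unique, so the resulting parity automaton defines the same language as the table. It has polynomial size. □

### 3.4 Comparing the Size Measures

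The bound in [FM94a, Theorem 5] is stated in terms of the size $n_0$ of the smallest DFA generating $T$. The algorithm there aims at a particular DFA, described as follows.

Each block is a power $\pi^j$ of a *primitive* monomial $\pi$, one whose exponents have greatest common divisor $1$. The *ordered string* $\mathrm{os}(t)$ writes each block of $t$ as $j$ copies of the alphabetically sorted string of $\pi$. Let $p$ be the least size of a DFA that generates $T$ and accepts $\mathrm{os}(t)$ for all $t\in T$.

An expression is *isolating* if, whenever a product or a star joins two different traces $s,t$, no letter of $\mathrm{Max}(s)$ commutes with a letter of $\mathrm{Min}(t)$.

**Proposition 7.** *Let $\theta$ be transitive, with cliques of size at most $k$, and let $T$ be isolating. Then $\mathrm{size}(T)$ is polynomially bounded in $p$ and $|\Sigma|$.*

*Proof.* We first show, by induction on the expression, that the blocks occurring in $T$ are powers of finitely many monomials. Finite sets and unions are immediate, so consider a product or a star.

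Call a join *mixing* if it merges two blocks that are not powers of one common letter. By isolation, a mixing join has the form $t\cdot t$. Suppose that three different traces $t,t',t''$ have mixing joins at this operation, in the same maximal clique. Then the joins $tt'$, $t''t'$ and $t''t$ also occur. They merge blocks and are not mixing. So the first and last blocks of $t$ are powers of one common letter, a contradiction.

Thus only finitely many traces have mixing joins. A new block formed without a mixing join is a power of a letter. Consider one that contains a mixing join $t\cdot t$. If $t$ has several blocks, the new block is the product of the last and the first. If $t$ is a single block, every join that merges it is mixing, so the new block is a power of $t$. This completes the induction.

Now let $\mu$ be a block of a trace in $T$, with $|\mu|>p$. An accepting run of the DFA has a loop of length at most $p$ within that block. Let $\nu$ be the monomial read by the loop. All $\mu\nu^j$ are blocks occurring in $T$, so by the claim above the exponent vectors of $\mu$ and $\nu$ are proportional. Hence every block occurring in $T$ is a power of a primitive monomial of length at most $p$.

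There are polynomially many such monomials. Build an automaton that repeatedly guesses one of them and reads its sorted string one or more times, changing maximal clique between guesses. It is unambiguous, and it accepts $\mathrm{os}(t)$ for every $t\in T$. Its product with the DFA is an unambiguous automaton of polynomial size generating $T$. □

We next use a theorem of Angluin and Kharitonov [AK95]. If deciding quadratic residuosity, inverting RSA, or factoring Blum integers is intractable, then nondeterministic automata over $\{0,1\}$ are not predictable in polynomial time with membership queries.

**Proposition 8.** *Let $\Sigma=\{a,b,0,1\}$, where only $a$ and $b$ commute.*

*(a) For every $q\ge2$ there is an isolating language with $n_0=O(q^3)$ and $\mathrm{size}(T)=O(q^3)$, but $p\ge2^{q-1}$.*

*(b) Under any one of the three assumptions above, no algorithm using polynomial-time evaluable hypotheses identifies the isolating languages in time polynomial in $n_0$ and $m$.*

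*Proof.* Let $\mathcal B$ be a nondeterministic automaton over $\{0,1\}$, with states $1,\dots,q$ and one initial state. Define an injective morphism $\varphi$ by sending each bit $y$ to the trace of $a^{q-1}by$, and put $T=\varphi(L(\mathcal B))$. Every nonempty image ends in a letter that commutes with nothing. So substituting into a regular expression for $L(\mathcal B)$ gives an isolating expression for $T$.

The trace of $a^{q-1}b$ has exactly $q$ strings, $u_1,\dots,u_q$. Replace each transition $(i,y,j)$ of $\mathcal B$ by a path labelled $u_jy$, and merge the common prefixes of the paths leaving each state. This gives a DFA with $O(q^3)$ states generating $T$. Its accepting runs on the strings of $\varphi(w)$ correspond to the accepting runs of $\mathcal B$ on $w$.

For (a), let $\mathcal B$ be the usual unambiguous automaton testing whether the $(q-1)$-st bit from the end is $1$. The DFA just built is then unambiguous. A DFA as in the definition of $p$, composed with the string morphism $y\mapsto a^{q-1}by$, recognizes $L(\mathcal B)$. It therefore has at least $2^{q-1}$ states.

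For (b), simulate the supposed learner on $T$. A membership query outside the image of $\varphi$ has answer no, and any other becomes a query to $L(\mathcal B)$. Replace equivalence queries by tests on images of random labelled examples, as in [An88]. The counterexamples so obtained have polynomial length. This predicts $L(\mathcal B)$ in polynomial time with membership queries, contradicting [AK95]. □

Part (a) shows that the polynomial bound on $p$ in terms of $n_0$, asserted in the argument for [FM94a, Theorem 5], does not hold. Part (b) shows that, under the stated assumptions, the exponential cost of negative counterexamples cannot be removed while $n_0$ is kept as the measure of size.

We leave open whether unambiguous languages can be identified in polynomial time when $\theta$ has an induced four-cycle. The smallest such monoid is $\{a,b\}^\star\times\{c,d\}^\star$, where Theorem 1 fails.
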